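# How many inductors, and how many capacitors, does a biquadratic minimum function need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an ideal transformer, a biquadratic minimum function $H$ can be realized using one inductor and one capacitor. Hughes proved that, without transformers, almost every such function needs five energy storage elements. That total does not say how few inductors suffice when resistors and capacitors are unlimited. We show that the answer is three if $H(\infty)>4H(0)$, one if $H(0)=4H(\infty)$, and two otherwise. The answer for capacitors follows by exchanging $0$ and $\infty$. We then find every attainable pair of inductor and capacitor counts. For an open set of biquadratic minimum functions, using the fewest inductors forces a sixth energy storage element. The bounds for a single element type also apply to all sufficiently accurate approximations, of any degree. From this we obtain, for every $m$, an impedance of degree $2m$ which needs $m$ inductors with transformers and at least $3m$ without.

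**Index Terms.** Network synthesis, positive-real function, minimum function, minimality, inductor, inerter.

## I. Introduction

Brune [1] realized every positive-real (PR) function using resistors, inductors, capacitors and transformers. In that setting the cost in each type of energy storage element is known. An impedance of McMillan degree $n$ and Cauchy index $\gamma$, with no pole at infinity, needs $(n-\gamma)/2$ inductors and $(n+\gamma)/2$ capacitors, and both numbers can be attained together [2]–[5]. Bott and Duffin [6] removed the transformers at the price of many more elements. Reza, Pantell, Fialkow and Gerst (RPFG) [7]–[9] lowered this price slightly.

The standard test for the necessity of these elements is the biquadratic minimum function. Seshu [10] studied its realizations with at most seven elements, and Hughes and Smith [11] treated series-parallel realizations. Hughes [12] then proved that, apart from explicit exceptions, every resistor-inductor-capacitor (RLC) realization has at least five energy storage elements. His proof classifies the networks with at most four such elements. It therefore leaves open whether inductors can be saved by adding sufficiently many capacitors.

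In this paper we settle that question, and determine how many capacitors the saving costs. We take from [12] the observation that no resistor carries current at the minimum frequency. Since our networks have unbounded size, we replace the enumeration of graphs by a comparison of the potentials and currents at that frequency with those at zero and infinite frequency.

The question also arises in mechanical control. There, capacitors correspond to inerters [13], which are more complicated devices than springs. For this reason Chen and Smith [14] studied networks with one inerter, one damper and any number of springs. Our results give the least number of inerters for a biquadratic minimum function when both springs and dampers are unlimited.

The paper is organized as follows. Section II gives examples, and Section III constructs the networks that we need. Section IV states the main results (Theorems 3–5). Section V proves lower bounds for minimum functions of any degree. The main results are then proved in Sections VI and VII. Standard facts are collected in the Appendix as notes A1–A5.

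We use the following notation. Networks are connected, with driving-point terminals $t_1,t_0$. The unit vector at a vertex $u$ is $e_u$, and $e:=e_{t_1}-e_{t_0}$. For a function $h$ on the vertices and an element oriented from $a$ to $b$, we write $\Delta h:=h(a)-h(b)$. A *unit flow* is a set of element currents which obeys Kirchhoff's current law when one unit enters at $t_1$ and leaves at $t_0$. The unit point mass at $t\in\mathbb R$ is $[t]$. The letter $\sigma$ denotes a positive real value of $s$.

## II. Counting energy storage elements by type

A *minimum function* is a nonzero PR function $H$ with no poles or zeros on $j\mathbb R\cup\infty$, such that $\Re H(j\omega_0)=0$ at some *minimum frequency* $\omega_0>0$. It is *biquadratic* if its McMillan degree is two. By [12, Lemma 3], a scaling of frequency and impedance brings every biquadratic minimum function to the form

$$
H(s)=\frac{p(s)}{q(s)}=\frac{s^2+wfs+W}{Ws^2+(w/f)s+1},\qquad w:=1-W,\quad W>0,\quad wf>0. \tag{1}
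$$

Here $H(0)=W$, $H(\infty)=1/W$ and $H(j)=jf$. In the notation of [12], $f=F/W$. Replacing $H(s)$ by $H(1/s)$ changes $(W,f)$ to $(1/W,-f)$. Replacing it by $1/H(1/s)$ changes $(W,f)$ to $(W,1/f)$.

Consider the two examples

$$
H_*(s)=\frac{3s^2+2s+1}{s^2+2s+3},\qquad H_{**}(s)=\frac{4s^2+s+3}{3s^2+s+4},
$$

which have $f=1$ and $W=1/3$, $3/4$ respectively. Each needs five energy storage elements [12], and each has an RPFG realization with three inductors and two capacitors. Nevertheless they behave differently. We will see that $H_*$ is not even a limit of impedances of RLC networks with two inductors. In contrast, $H_{**}$ can be realized with two inductors, but only by using at least four capacitors.

## III. Network constructions

Let $H$ be as in (1), with $0<W<1$. For $\mu>0$, put

$$
J:=\frac{2W-1}{1-W},\qquad \lambda:=\frac1{f\mu},\qquad \rho:=\frac\mu f,\qquad \kappa:=\frac{1+\rho}{1+J}. \tag{2}
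$$

Choosing $\mu$ amounts to choosing $\lambda,\rho>0$ with $\lambda\rho=f^{-2}$. Note that

$$
\kappa\ge1\iff\rho\ge J,\qquad\qquad \kappa\ge\rho\iff\rho J\le1. \tag{3}
$$

Give each vertex of a network a real label $(x,y,h)$, with $(1,1,1)$ at $t_1$ and $(0,0,0)$ at $t_0$. Let $\phi:=\rho x+\kappa h$, and let

$$
v(s):=h+\frac{(s^2+1)\big((y-h)s+W\mu(x-h)\big)}{p(s)(s+\mu)}. \tag{4}
$$

Then $v(0)=x$, $v(\infty)=y$ and $v(\pm j)=h$. Define the *weight* $g$ of a resistor $R$, inductor $L$ or capacitor $C$ to be $1/R$, $f/L$ or $fC$, respectively. Assign three numbers $\alpha,\beta,\eta$ to each element as in Table I.

**Table I**

| Element | Constraint | $\alpha$ | $\beta$ | $\eta$ |
|---|---|---|---|---|
| Resistor | $\Delta h=0$ | $gW\Delta x$ | $g\Delta y/W$ | $0$ |
| Inductor | $\Delta x=0$ | $g(\lambda\Delta y+w(1-\lambda)\Delta h)$ | $0$ | $g\Delta h$ |
| Capacitor | $\Delta y=0$ | $0$ | $g\Delta\phi$ | $-g\Delta h$ |

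**Lemma 1.** *A labelled RLC network has impedance $H$, and has the potentials (4) under a unit driving-point voltage, if and only if the constraints of Table I hold and $\alpha,\beta,\eta$ are unit flows.*

*Proof.* The resistor constraint is necessary because no energy is dissipated at $s=j$. The other two are necessary because element currents at $s=\sigma$ are bounded by $1/H(\sigma)$ (note A2).

Now assume the constraints. Each element current $i(s)$ computed from (4) is then a polynomial of degree at most three divided by $p(s)(s+\mu)$. So is $1/H(s)$. Expanding (4) for an inductor and for a capacitor, respectively, gives

$$
W\Delta v'(0)=f\big(\lambda\Delta y+w(1-\lambda)\Delta h\big),\qquad \lim_{s\to\infty}s\Delta v(s)=Wf\Delta\phi .
$$

Hence $\alpha,\beta,\eta$ are the values of $H(s)i(s)$ at $0,\infty,\pm j$. A function of the stated form which vanishes at these four points is zero. So the current law holds identically, with driving-point current $1/H$, exactly when $\alpha,\beta,\eta$ are unit flows. ∎

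**Theorem 2.** *Let $H$ be as in (1), with $0<W<1$. Then $H$ has an RLC realization with:*

1. *three inductors and two capacitors;*
2. *two inductors and at most three capacitors, if $W>1/2$ and $\max(f^2,f^{-2})\ge J$;*
3. *two inductors and four capacitors, if $f^2<J$.*

Part 1 is the RPFG realization, included for completeness. The networks of [12, Fig. 3] cover the range $f^{-2}>J/w$ of part 2.

*Proof.* We use the terminals, and vertices with the labels

$$
u_1:(1,0,0),\qquad u_2:(1,0,1),\qquad u_3:(0,0,d),\qquad u_4:(1-\kappa/\rho,0,1).
$$

Table II lists the ends and the weight of each element. Elements of weight zero are omitted. The constraints of Table I hold by inspection.

**Table II**

| Part | Resistors | Inductors | Capacitors |
|---|---|---|---|
| 1 | $t_1u_2:W$; $\ u_1t_0:\frac1W$ | $t_1u_1:1$; $\ u_2u_1:\frac1{\rho+\kappa}$; $\ u_3t_0:\frac\zeta d$ | $u_2t_0:\frac1{\rho+\kappa}$; $\ u_3u_1:\frac\zeta d$ |
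| 2 | $t_1u_3:1-\lambda$; $\ t_1u_2:\lambda-w$; $\ u_1t_0:\lambda+\frac wW$ | $t_1u_1:1$; $\ u_3t_0:1+J$ | $u_3u_1:1$; $\ u_3t_0:J$; $\ u_1t_0:\frac{\kappa-\rho}\rho$; $\ u_2u_3:\frac{\lambda-w}{W\rho}$ |
| 3 | $t_1u_2:W$; $\ u_1t_0:\frac1W$ | $t_1u_1:1$; $\ u_3t_0:\frac\zeta d$ | $u_2u_4:\frac1\kappa$; $\ u_4t_0:\frac1\rho$; $\ u_4u_1:1$; $\ u_3u_4:\frac\zeta{d-1}$ |

**Proof of 1.** Take $\lambda=1$, $d=\rho/\kappa$ and $\zeta=1+1/(\rho+\kappa)$. Then $\alpha$ is the unit flow along $t_1u_1t_0$, and $\beta$ is the unit flow along $t_1u_2t_0$. The choice of $\zeta$ makes $\eta$ a unit flow.

**Proof of 2.** First let $f^2\ge J$. Take $d=1$ and $\lambda=\max(w,J/f^2)$. Then $\lambda\le1$ and $\rho J\le1$, so all weights are nonnegative. Also $\lambda=w$ or $\rho=\kappa$, so at least one capacitor is omitted.

The flow $\alpha$ sends $w+\lambda W$ along $t_1u_1t_0$ and $W(1-\lambda)$ along $t_1u_3t_0$. The flow $\beta$ brings $(1-\lambda)/W+(\lambda-w)/W=1$ to $u_3$. From there it sends $J\kappa$ directly to $t_0$ and $\kappa-\rho$ through $u_1$, and these sum to one. The flow $\eta$ balances at $u_1$ and $u_3$ by inspection.

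This network is planar with its source attached. Taking its dual and inverting frequency (note A1) covers the case $f^{-2}\ge J$.

**Proof of 3.** Take $\lambda=1$, $d=\rho/\kappa$ and $\zeta=1+1/\rho$. By (3), $d>1$. Since $\phi=\rho$ at $u_1,u_3,u_4$, we find that $\beta$ is the unit flow along $t_1u_2u_4t_0$. Again $\alpha$ follows $t_1u_1t_0$, and the choice of $\zeta$ balances $\eta$. ∎

## IV. Minimality by element type

Our first result places no restriction on the numbers of elements of the other two types.

**Theorem 3.** *Let $H$ be a biquadratic minimum function, and let $W=\sqrt{H(0)/H(\infty)}$. The least number of inductors, and the least number of capacitors, among all RLC realizations of $H$ are as follows.*

| | $W<\frac12$ | $W=\frac12$ | $\frac12<W<2$ | $W=2$ | $W>2$ |
|---|---|---|---|---|---|
| Inductors | 3 | 2 | 2 | 1 | 2 |
| Capacitors | 2 | 1 | 2 | 2 | 3 |

*Moreover, for some $\varepsilon>0$ depending on $H$, these lower bounds hold for every RLC network whose impedance is within $\varepsilon$ of $H$ on the real interval $[\omega_0/2,2\omega_0]$.*

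Call $(n_L,n_C)$ *attainable* if $H$ has an RLC realization with $n_L$ inductors and $n_C$ capacitors. Either count can be increased by splitting an element. It therefore suffices to list the attainable pairs which are minimal in the componentwise order.

**Theorem 4.** *Let $H$ be as in (1), with $0<W<1$, and let $J=(2W-1)/(1-W)$. The minimal attainable pairs are:*

- *(a) $(3,2)$, if $W<1/2$;*
- *(b) $(2,1)$, if $W=1/2$;*
- *(c) $(2,2)$, if $W>1/2$ and either $f^2$ or $f^{-2}$ equals $J/(1-W)$;*
- *(d) $(3,2)$ and $(2,3)$, if $W>1/2$, $\max(f^2,f^{-2})\ge J$, and (c) does not apply;*
- *(e) $(3,2)$ and $(2,4)$, if $\max(f^2,f^{-2})<J$.*

*For $W>1$, replace $W$ by $1/W$ and reverse each pair.*

Case (e) occurs for an interval of values of $f$ whenever $2/3<W<1$. In that case no network minimizes both the number of inductors and the total number of energy storage elements.

The factor of three in Theorem 3 persists in higher degree.

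**Theorem 5.** *There are constants $\delta,\varepsilon>0$ and $\Omega>1$ such that the following holds for every $m\ge1$. The function*

$$
Z_m(s):=\prod_{i=1}^mQ(s/\Omega^i),\qquad Q:=\frac{\delta+H_*}{\delta+1/3},
$$

*is PR of degree $2m$, and is realized with $m$ inductors and $m$ capacitors if transformers are allowed. However, every RLC network whose impedance $Z$ satisfies $|Z(\sigma)/Z_m(\sigma)-1|\le\varepsilon$ for all $\sigma>0$ has at least $3m$ inductors and at least $2m$ capacitors.*

By the maximum modulus principle, the error bounds in Theorems 3 and 5 hold whenever the same bounds hold on the whole imaginary axis.

## V. Inductors in realizations of minimum functions

In this section the degree of the minimum function is arbitrary.

**Theorem 6.** *Let $H$ be a minimum function with $H(j\omega_0)=jX$, and put*

$$
E:=\tfrac12\big(1+\omega_0H'(j\omega_0)/X\big).
$$

*There is an $\varepsilon>0$ such that every RLC network whose impedance is within $\varepsilon$ of $H$ on $[\omega_0/2,2\omega_0]$ has:*

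1. *at least one inductor;*
2. *at least two inductors, if $E\ne-1$;*
3. *at least three inductors, if $X>0$, $E<2$ and $H(0)<H(\infty)$.*

We scale so that $\omega_0=1$, and prove the theorem at the end of the section. Lemma 8 describes limits of networks with boundedly many inductors. Lemma 9 shows that the inductors alone must carry the direct current between the potential levels at $s=j$. They must also carry the current at $s=j$ between the potential levels at $s=\infty$. Lemma 10 finds the ways in which two inductors can do both.

**Definition 7.** An *extended network* consists of a finite vertex set containing $t_1,t_0$, inductors $L_k$ from $a_k$ to $b_k$, and a matrix function

$$
\Lambda(s)=\int_{[0,\infty]}\frac{s(1+\tau)}{s+\tau}\,d\Pi(\tau). \tag{5}
$$

Here $\Pi$ is a finite measure with real positive semidefinite values, and $\Lambda(\sigma)$ must be a Laplacian (note A2) for every $\sigma>0$. Let $\Gamma$ be the Laplacian with edge weights $1/L_k$, and let $A(s):=\Lambda(s)+\Gamma/s$. We require the graph of $A(1)$ to be connected. The potentials $v$ and admittance $Y$ are defined by

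$$
A(s)v(s)=Y(s)e,\qquad v=1\text{ at }t_1,\qquad v=0\text{ at }t_0. \tag{6}
$$

For $\Re s>0$, both $1/s$ and the integrand in (5) have real part at least $\Re s/(1+|s|^2)$. Hence

$$
\Re A(s)\succeq\frac{\Re s}{1+|s|^2}A(1), \tag{7}
$$

and (6) has a unique solution there. The matrices

$$
G:=\Pi(\{0\})=\lim_{\sigma\to0}\Lambda(\sigma),\qquad C:=\Pi(\{\infty\})=\lim_{\sigma\to\infty}\Lambda(\sigma)/\sigma
$$

are Laplacians. An RLC network is the special case $\Lambda(s)=G+sC$.

**Lemma 8.** *Suppose that the impedances of a sequence of RLC networks, each with at most $\ell$ inductors, converge on $[1/2,2]$ to a minimum function $H$. Then $1/H$ is the admittance of an extended network with at most $\ell$ inductors.*

*Proof.* Eliminate every vertex other than the terminals and the ends of inductors. By note A4, this gives extended networks with matrices $A_\nu$ and at most $2\ell+2$ vertices. Pass to a subsequence on which the vertex set and the positions of the inductors are fixed, and on which each edge weight of $\Lambda_\nu(1)$ and each $1/L_k$ converges in $[0,\infty]$. The edges whose weights tend to infinity connect the vertices into classes.

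Identify the vertices in each class. The resulting measures have bounded mass, so along a further subsequence they converge weakly on $[0,\infty]$. Delete the inductors which have become loops or whose weights tend to zero. Let $A$ be the limiting matrix function.

Fix $\sigma\in[1/2,2]$. By note A2, $Y_\nu(\sigma)$ is the minimum of $v^TA_\nu(\sigma)v$, attained at some $v_\nu$ with entries in $[0,1]$. We have $\frac12A_\nu(1)\preceq A_\nu(\sigma)\preceq2A_\nu(1)$. So every limit point of $v_\nu$ is constant on classes, and in particular the terminals lie in different classes. Applying the same inequality to the indicator of a class shows that the weights of $A_\nu(\sigma)$ between classes are bounded.

Dropping the edges within classes now shows that $\lim Y_\nu(\sigma)$ is at least the minimum for $A(\sigma)$. Testing with vectors constant on classes gives the reverse inequality. This minimum therefore equals $1/H(\sigma)>0$, so one component of $A$ contains both terminals. Retain that component, and use analytic continuation. ∎

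We write $\Delta_k$ for the difference across the $k$th inductor.

**Lemma 9.** *Let an extended network have admittance $1/H$, with $H$ as in Theorem 6 and $\omega_0=1$. Then $h:=v(j)$ exists and is real. Let $y$ be a limit point of $v(\sigma)$ as $\sigma\to\infty$, and put $\eta_k:=X\Delta_kh/L_k$. There are real numbers $\alpha_k$ such that:*

1. $XCh=\sum_k\eta_k(e_{a_k}-e_{b_k})-e$, *and* $\sum_k\eta_k\Delta_kh=E=1+Xh^TCh$.
2. *The ends of each edge of $C$ have the same value of $y$. If $t\in(0,1)$ is not a value of $h$, then some edge of $C$ joins $\{h>t\}$ to $\{h<t\}$.*
3. $\sum_k\alpha_k\big([h(a_k)]-[h(b_k)]\big)=[1]-[0]=\sum_k\eta_k\big([y(a_k)]-[y(b_k)]\big)$.
4. $\big|1-\sum_k\alpha_k\Delta_ky\big|\le\sqrt{H(0)/H(\infty)}$.
5. *No inductor joins $t_1$ to $t_0$.*

*Proof.* The vector $v$ is meromorphic near $j$. We have $\Re Y=v^*(\Re A)v$ and $\Re Y(j+\epsilon)=O(\epsilon)$. By (7), $v(j+\epsilon)$ is bounded as $\epsilon\downarrow0$, so $h$ exists.

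At $s=j$, the integrand in (5) has positive real part for every finite $\tau$. Thus $\Re Y(j)=0$ implies

$$
Gh=0,\qquad \Lambda(s)h=sCh\quad\text{for all }s. \tag{8}
$$

It follows that $Y'(j)=h^TA'(j)h=h^T(C+\Gamma)h$. On the other hand, dividing $\Re Y(j+\epsilon)$ by $\epsilon$ gives $\Re Y'(j)\ge h^*(C+\Gamma)h$. Hence $(C+\Gamma)\Im h=0$. With (8), this gives $A(1)\Im h=0$, so $h$ is real.

**Proof of 1.** At $s=j$, equation (6) becomes $X(\Gamma-C)h=e$. Multiply by $h^T$, and use $h^T(C+\Gamma)h=Y'(j)=H'(j)/X^2$.

**Proof of 2.** Since $\sigma v^TCv\le Y(\sigma)$ is bounded, $y^TCy=0$. Next let $\chi$ be the indicator of $\{h>t\}$, and suppose that no edge of $C$ leaves this set. Then $\chi^T\Lambda(\sigma)h=0$ by (8), so no edge of $\Lambda(\sigma)$ leaves it either. Thus $Y(\sigma)\le\chi^T\Gamma\chi/\sigma\to0$, whereas $H(\infty)$ is finite.

**Proof of 3.** By note A2, there is a sequence $\sigma\to0$ along which $v(\sigma)$ tends to a vector $x$, and the inductor currents divided by $Y(\sigma)$ tend to numbers $\alpha_k$. Then

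$$
H(0)Gx+\sum_k\alpha_k(e_{a_k}-e_{b_k})=e. \tag{9}
$$

By (8), no edge of $G$ leaves a level set of $h$. Summing (9) over these sets gives the first identity. Summing the vector equation in condition 1 over the level sets of $y$ gives the second.

**Proof of 4.** Since $v^TGv\le Y(\sigma)$, we have $x^TGx\le1/H(0)$ and $y^TGy\le1/H(\infty)$. Multiply (9) by $y^T$ and apply the Cauchy–Schwarz inequality.

**Proof of 5.** Such an inductor would force $H(0)=0$. ∎

**Lemma 10.** *In Lemma 9, suppose that $X>0$, that $H(0)<H(\infty)$, and that there are two inductors. Orient them so that $\Delta_kh\ge0$. After renumbering them and exchanging the terminals if necessary,*

$$
a_1=t_1,\quad h(b_1)=0,\quad\eta_1=1,\quad h(a_2)\ge1,\quad h(b_2)\le0,\quad\eta_2\ge1,
$$

*and one of the following holds:*

- *(i) $\eta_2=1$, $\ 0<y(b_1)=y(a_2)<1$, and $y(b_2)=0$;*
- *(ii) $y(b_1)=y(a_2)=y(b_2)=0$, and either $b_2=t_0$ or $h(b_2)<0$.*

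*In particular, $E=1+\eta_2\Delta_2h\ge2$.*

*Proof.* Numbered conditions refer to Lemma 9. We have $\eta_k\ge0$. Summing condition 1 over $\{h>t\}$ and using condition 2 gives

$$
\sum_{k:\ h(b_k)<t<h(a_k)}\eta_k>1\qquad\text{for almost every }t\in(0,1). \tag{10}
$$

If one $\eta_k$ vanished, then the other would equal one by condition 3, contrary to (10). So $\eta_k>0$ and $\Delta_kh>0$ for both inductors. Say that an inductor *spans* if $h(a_k)\ge1$ and $h(b_k)\le0$. Condition 4 gives

$$
0<\alpha_1\Delta_1y+\alpha_2\Delta_2y<2. \tag{11}
$$

Each identity in condition 3 can hold in only two ways. Either every nonzero term involves just the levels $0$ and $1$, or the terms are *in series*. By this we mean that both coefficients are $\pm1$, and the two pairs of levels are $\{1,t\}$ and $\{t,0\}$ for some $t\notin\{0,1\}$. Since $0\le y\le1$, the identity for $\eta$ leaves three cases.

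**Case 1: both inductors join the levels $y=1$ and $y=0$.** By (10), $\eta_1+\eta_2\ne1$. So we may take $\Delta_1y=1$ and $\Delta_2y=-1$. Then (11) reads $0<\alpha_1-\alpha_2<2$. This excludes $\alpha$-terms in series, and also excludes $(\alpha_1,\alpha_2)=(0,1)$. Hence $h(a_1)=1$ and $h(b_1)=0$.

On the level $y=1$, the vector $Ch$ can be positive only at $a_1$. If $a_1\ne t_1$, then $(Ch)(t_1)<0$, and note A3 gives $h(a_1)>h(t_1)$, which is false. So $a_1=t_1$. Likewise $b_1=t_0$, which contradicts condition 5.

**Case 2: the $\eta$-terms are in series.** Here $\eta_1=\eta_2=1$, so both inductors span by (10). The $\alpha$-terms therefore cannot be in series, and we may take $h(a_1)=1$ and $h(b_1)=0$. After exchanging the terminals if necessary, $y(a_1)=1$. Then $a_1=t_1$ as in Case 1, and (i) holds.

**Case 3: after renumbering, $\Delta_2y=0$ and $\eta_1=\Delta_1y=1$.** The second inductor spans by (10), and $\alpha_1>0$ by (11). Suppose that the $\alpha$-terms were in series. Then the first inductor would run from $h=1$ to some $t<1$, or from some $t>0$ to $h=0$. In neither event would the second span. So $h(a_1)=1$ and $h(b_1)=0$.

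By condition 5, we may assume that $b_1\ne t_0$, exchanging the terminals if necessary. Let $S:=\{t_0\}\cup\{y=0,\ h<0\}$. Along an edge of $C$ leaving $S$, the value of $h$ cannot decrease. So the sum of $XCh$ over $S$ is nonpositive. By condition 1, this sum is $1-\eta_2$ if $b_2\in S$, and $1$ otherwise. Hence $b_2\in S$ and $\eta_2\ge1$. Finally $a_1=t_1$ as in Case 1, and (ii) holds. ∎

*Proof of Theorem 6.* By Lemma 8, it suffices to prove the bounds for extended networks with admittance exactly $1/H$. Condition 3 of Lemma 9 requires at least one inductor. If there is only one, then it gives $|\Delta_1h|=|\eta_1|=1$, so $E=\pm1$. Since $h^TCh>0$ by condition 2, we have $E\neq 1$, and so $E=-1$. Finally, if $X>0$ then $E>1$, so part 3 follows from part 2 and Lemma 10. ∎

## VI. Realizations of biquadratic minimum functions

For the function (1), differentiation gives $H'(j)=f(1+W)/(1-W)$. Thus

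$$
E=1/(1-W)=J+2. \tag{12}
$$

The main remaining task is to exclude the pair $(2,3)$ in Theorem 4(e). We first show that Lemma 1 describes every realization with two inductors, however many other elements it has.

**Lemma 11.** *Let an RLC network with two inductors realize (1), with $0<W<1$. Then its potentials have the form (4) for some $\mu>0$.*

*Proof.* Put $K_G(s,z):=v(s)^TGv(z)$, and define $K_C$ and $K_\Gamma$ likewise. By (6),

$$
Y(s)=K_G+sK_C+K_\Gamma/s,\qquad Y(z)=K_G+zK_C+K_\Gamma/z. \tag{13}
$$

With $T(s):=\sqrt W(s^2+1)/p(s)$, a direct calculation gives

$$
\frac{zY(s)-sY(z)}{z-s}=T(s)T(z)+(s+z)\frac wf\,\frac{(s+f)(z+f)}{p(s)p(z)}.
$$

Let $B:=G^{1/2}v/T$. Eliminating $K_C$ from (13), we obtain

$$
\frac{K_\Gamma(s,z)}{sz}=\frac wf\,\frac{(s+f)(z+f)}{p(s)p(z)}+T(s)T(z)\,\frac{1-B(s)^TB(z)}{s+z}. \tag{14}
$$

Letting $z\to-s$ shows that $B(s)^TB(-s)=1$. Also $B$ is analytic in the open right half plane. By note A5, the last fraction in (14) equals $\xi(s)^TP\xi(z)$, where $P\succ0$ and $\xi$ has $\deg B$ linearly independent entries.

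The entries of $T\xi$ vanish at $j$, whereas $(s+f)/p(s)$ does not. So, as $z$ varies, the right side of (14) spans a space of functions of dimension $1+\deg B$. The left side is a sum of two products, one for each inductor. Therefore $\deg B\le1$. Let $-\mu$ be the pole of $B$, or choose any $\mu>0$ if $B$ is constant.

For each fixed $z>0$, equations (13) and (14) show that $sp(s)(s+\mu)$ is a common denominator of $K_G$, $K_\Gamma$ and $K_C$. Their sum is $v(s)^TA(1)v(z)$, and $A(1)$ is positive definite on the span of the vectors $v(z)$. So the same denominator serves for $v(s)$. Since $0\le v(\sigma)\le1$, the vector $p(s)(s+\mu)v(s)$ is polynomial of degree at most three. Hence $v$ is determined by its values at $0,\infty,\pm j$. These are real by Lemma 9, which gives (4). ∎

**Lemma 12.** *Let an RLC network with two inductors and at most three capacitors realize (1), with $1/2<W<1$. Then $\max(f^2,f^{-2})\ge J$.*

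*Proof.* Lemmas 1, 10 and 11 all apply, and their uses of $x,y,h,\alpha,\eta$ agree. Since $a_1=t_1$, we have $b_1\ne t_0$, $x(b_1)=1$ and $\phi(b_1)=\rho$. The matrix $\hat C:=fC$ is the Laplacian of the capacitor weights, and

$$
\hat Ch=\eta_2(e_{a_2}-e_{b_2})+e_{t_0}-e_{b_1}. \tag{15}
$$

Let $\mathcal K$ be the component of the capacitor graph containing $b_1$. By note A3, the maximum of $h$ on $\mathcal K$ is attained at $a_2$. By the same note, $\mathcal K$ contains every capacitor which has $\Delta h\ne0$ and an end with $h>0$. Recall that $\lambda\rho=f^{-2}$. We treat the two cases of Lemma 10 in turn.

**Case (i).** By (12), $\Delta_2h=J+1>1$. So condition 3 of Lemma 9 gives $\alpha_2=0$ and $\alpha_1=1$. The first inductor has weight one, so Table I gives $1=w+\lambda(\Delta_1y-w)$. Since $\Delta_1y<1$, we obtain $\lambda>1$.

On $\mathcal K$, the numbers $g\Delta h$ carry one unit from $a_2$ down to $b_1$. Split each capacitor which straddles the level $h=1$ into two in series, meeting at that level. Let $\mathcal C$ be the set of capacitors with $\Delta h\ne0$ and both ends in $\{0\le h\le1\}$. Within $\mathcal C$, the numbers $g\Delta h$ carry one unit from the level $h=1$ to $b_1$. Pairing the unit flow $\beta$ with the potential $\max(0,\min(h,1))$ gives

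$$
1=\sum_{\mathcal C}\beta\,\Delta h=\sum_{\mathcal C}(g\Delta h)\,\Delta\phi .
$$

The last sum is a weighted average of $\phi(u)-\phi(b_1)=\rho(x(u)-1)+\kappa$ over vertices with $h(u)=1$. As $x\le1$, it follows that $\kappa\ge1$. Hence $\rho\ge J$ by (3), and $f^{-2}>J$.

**Case (ii).** Consider the graph formed by the resistors and capacitors on the vertex set $\{y>0\}$. By (15), $h$ is constant on each of its components. A component not containing $t_1$ could be attached to the rest of the network only by resistors, all carrying $\beta$ outward. This is impossible. So the graph is connected, and $h=1$ on it. The current law for $\beta$ then gives

$$
\hat C\phi=\pi-e_{t_0}\quad\text{on }\{y=0\}. \tag{16}
$$

Here $\pi\ge0$ is supported on the vertices joined by a resistor to $\{y>0\}$, all of which have $h=1$.

*Suppose first that $\Delta_2h=1$.* Then $h(a_2)=1$, $b_2=t_0$ and $x(a_2)=0$. Since $x\ge0$, resistors can only carry $\alpha$ into $a_2$. So $\alpha_2=w(1-\lambda)\eta_2\ge0$, and $\lambda\le1$.

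On $\mathcal K$ we have $h\le1$. By (15), $a_2$ is the only vertex of $\mathcal K$ with $h=1$ which has a neighbor with $h<1$. By (16), $\hat C\phi$ vanishes at every vertex of $\mathcal K$ with $h<1$, except $t_0$. Note A3, applied to the subgraph on $a_2$ and the vertices with $h<1$, gives

$$
\rho=\phi(b_1)\le\max\big(\phi(a_2),\phi(t_0)\big)=\kappa .
$$

Hence $\rho J\le1$, and $f^2\ge J$.

*Now suppose that $\Delta_2h>1$.* Then $\alpha_2=0$ and $\alpha_1=1$, so $\lambda=1$. The flow $\beta$ must pass from $\{h>0\}$ to $\{h\le0\}$ through a capacitor, so $\phi$ is not constant on $\mathcal K$. By (16), $\mathcal K$ contains $t_0$ and a vertex $u$ with $\pi(u)>0$. Summing (15) over $\mathcal K$ shows that it also contains $b_2$.

One of $a_2,b_2$, which we call $u'$, has $h(u')\notin[0,1]$. Thus $b_1,t_0,u,u'$ are four distinct vertices of $\mathcal K$. There are at most three capacitors, so $\mathcal K$ is a tree on these vertices and contains every capacitor. Consequently $u$ is joined to $t_1$ by a path of resistors. By (9), $Gx=0$ on the level $h=1$, so $x(u)=1$ and $\phi(u)=\rho+\kappa$. Within $\mathcal K$, the flow $\beta$ sends one unit along the path from $u$ to $t_0$.

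At $b_1$ we have $\hat Ch=-1$ and $\hat C\phi=0$, so $\hat Cx>0$. Thus $b_1$ has a neighbor in $\mathcal K$ with $h>0$, and one with $x<1$. We claim that its neighbors are exactly $u$ and $t_0$.

- If $u'=b_2$, then $a_2=u$ and $x(u')=1$. So $b_1$ is adjacent to both $u$ and $t_0$. The third edge is $t_0u'$, because $(\hat Ch)(t_0)=1$.
- If $u'=a_2$, then $(\hat Ch)(u)=0$. So $u$ is adjacent to $u'$ and to one of $b_1,t_0$. If $b_1$ were adjacent to $u'$, the tree would be the path $b_1u'ut_0$. This would give $\phi(b_1)=\phi(u)$, which is false.

This proves the claim. The capacitor $ub_1$ therefore has weight one, by (15), and carries $\beta=1$. So $\kappa=1$, $\rho=J$ and $f^{-2}=J$. ∎

*Proof of Theorem 3.* By (12), $E=-1$ only when $W=2$. If $W<1/2$, then all the hypotheses of Theorem 6, part 3, hold. This gives the lower bounds for inductors, including the statement about approximation. Frequency inversion gives those for capacitors.

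For $W=1/2$ there is a realization with three energy storage elements [12, Theorem 4]. By the lower bounds, it has two inductors and one capacitor. For all other $W<1$, each bound is attained in Theorem 2. Frequency inversion covers $W>1$. ∎

*Proof of Theorem 4.* Cases (a) and (b) follow from Theorem 3 and the realizations just mentioned. Let $1/2<W<1$. Then both counts are at least two, and $(3,2)$ is attainable. By [12, Theorem 5], a realization with at most four energy storage elements exists exactly when $f^2$ or $f^{-2}$ equals $(2W-1)/(1-W)^2$. This proves (c), and excludes $(2,2)$ otherwise. Cases (d) and (e) now follow from Theorem 2 and Lemma 12. The last assertion follows by frequency inversion. ∎

## VII. Impedances of higher degree

The proof of Theorem 5 shows that each factor of $Z_m$ requires inductors of its own.

*Proof of Theorem 5.* Let $\varepsilon_0$ be the tolerance given by Theorem 3 for $3H_*$. Fix $\delta>0$ such that $|Q-3H_*|<\varepsilon_0/2$ on $[1/2,2]$. Then $Q(0)=1$ and $r:=Q(\infty)>1$. All implied constants below are independent of $m$.

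The quantity $|\arg Q(j\omega)|$ is bounded by a constant less than $\pi/2$, and is $O(\min(|\omega|,1/|\omega|))$. At any frequency, all but one of the factors of $Z_m$ therefore contribute a total argument of $O(\Omega^{-1/2})$. So $Z_m$ is PR for large $\Omega$. Its poles are then the $2m$ points $\Omega^i(-1\pm j\sqrt2)$. None is real, so the Cauchy index is zero. The assertion about transformers follows from the result recalled in Section I.

Now let an RLC network have impedance $Z$ as in the statement. For $1\le i\le m$, rescale it to a network $N_i$ with impedance $Z(\Omega^is)/r^{i-1}$. On $[1/2,2]$ this impedance equals $Q+O(\varepsilon+1/\Omega)$. An inductance $L$ becomes $rL\theta^{-2i}$ in $N_i$, where $\theta:=\sqrt{r/\Omega}$.

Assign each inductor to an index $l\in\{1,\dots,m\}$ at which its rescaled value is logarithmically closest to one, and let $n_l$ be the number assigned to $l$. In $N_i$, such an inductor has value at most $\theta^{2|i-l|-1}$ if $i<l$, and at least the reciprocal of this if $i>l$.

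Suppose that $\sum_ln_l<3m$. Then $D:=\{i:n_i\le2\}$ is nonempty, and $\sum_l\max(n_l-3,0)<3|D|$. Put $S:=2\theta/(1-\theta^2)$. Using $n_l\le3+\max(n_l-3,0)$, we obtain

$$
\sum_{i\in D}\ \sum_{l\ne i}n_l\,\theta^{2|i-l|-1}\le6S|D| .
$$

Choose $i\in D$ for which the inner sum is at most $6S$. In $N_i$, short the inductors assigned to indices $l>i$ and open those assigned to indices $l<i$. By note A2, this changes the impedance on $[1/2,2]$ by $O(\theta)$.

For sufficiently small $\varepsilon$ and large $\Omega$, the resulting impedance is within $\varepsilon_0$ of $3H_*$ on that interval. But the network has at most two inductors, contrary to Theorem 3.

The argument for capacitors is the same. Their rescaled values grow by the factor $r\Omega$ at each index, small ones are opened, large ones are shorted, and the threshold three is replaced by two. ∎

## VIII. Conclusions

We have determined every attainable pair of inductor and capacitor counts for a biquadratic minimum function. The least count of either type depends only on $H(0)/H(\infty)$. When this ratio lies outside $[1/4,4]$, the RPFG networks are optimal in each type separately. When it lies strictly inside, the type which they use three times can be reduced to two, sometimes at the cost of a sixth energy storage element.

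In every even degree there are impedances for which excluding transformers at least triples the number of inductors, even if a fixed relative error is allowed. By frequency inversion, the same is true of inerters when levers are excluded. We have not determined whether a factor greater than three can be forced in higher degree.

## Appendix: Facts from network analysis

**A1.** Frequency inversion turns an RLC realization of $H(s)$ into one of $H(1/s)$. If a network is planar with its source attached, then its dual realizes $1/H(s)$. Each operation exchanges inductors and capacitors; see [12, Appendix A]. Exchanging the terminals replaces $v$ by $1-v$.

**A2.** A *Laplacian* is a matrix $A=\sum g_{ab}(e_a-e_b)(e_a-e_b)^T$ with weights $g_{ab}\ge0$. Its *edges* are the pairs with positive weight. The admittance of the corresponding resistor network is the minimum of $v^TAv$ subject to $v(t_1)=1$ and $v(t_0)=0$. The minimizing potentials lie in $[0,1]$, and no edge current exceeds the driving-point current. By the principles of Dirichlet and Thomson, opening an edge of weight $g$ lowers the admittance by at most $g$, and shorting it lowers the impedance by at most $1/g$. See [15].

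**A3.** Let $C$ be a Laplacian, and let $h$ be nonconstant on one of its components. At each vertex where $h$ attains its maximum on that component, $Ch\ge0$. The inequality is strict exactly when the vertex has a lower neighbor, and at least one maximizing vertex has one. The corresponding statements hold for the minimum. In particular, $h$ is constant on any component where $Ch$ vanishes.

**A4.** Eliminating internal vertices from a resistor-capacitor network gives a nodal admittance matrix $G+sC+\sum_i\frac{s}{s+\tau_i}P_i$, with $\tau_i>0$ and all coefficient matrices positive semidefinite. This is the classical Foster expansion, and it has the form (5). By the star-mesh transformation, it is a Laplacian at each $s=\sigma>0$.

**A5.** Let $B$ be a real rational column vector, analytic in the open right half plane, with $B(s)^TB(-s)=1$. Then $B$ is proper, and its poles lie in the open left half plane. Let $\xi$ be the input-to-state transfer function of a minimal realization, and let $P\succ0$ be its observability Gramian. The state-space characterization of inner functions [16] gives

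$$
1-B(s)^TB(z)=(s+z)\,\xi(s)^TP\xi(z).
$$

The entries of $\xi$ are linearly independent by controllability.
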